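# Sharp Thresholds for the Bias of Nonnegative Estimators of the Causal Effect on the Variance in Gaussian Linear Structural Equation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The unbiased estimator of the causal effect on the variance proposed by Tezuka and Kuroki (2023) can be negative. We study how far this defect can be repaired, for single or joint interventions in a fully observed Gaussian linear structural equation model with independent errors and a fixed, known directed acyclic graph. The answer depends on a graphical quantity that we call the confounding depth. At depth zero, a residual variance is nonnegative and unbiased. At positive depth, every nonnegative estimator with a fixed sample size $n$ is biased at almost every parameter value.

Suppose that a collinearity index, which extends the variance inflation factor, is at most $K_n$, and that $K_n/n\to\lambda$. At depth one, the worst relative bias of a nonnegative estimator can tend to zero if and only if $\lambda\le1$. At larger depth, it can do so if and only if $\lambda=0$. For a single confounded treatment, with the bound placed on the variance inflation factor of a back-door set, we identify the limit of the minimax relative bias. Finally, we show that sequential sampling permits an exactly unbiased nonnegative estimator at every depth.

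**Keywords:** Causal effect, Joint intervention, Minimax bias, Multicollinearity, Path diagram.

**2020 MSC:** Primary 62D20, Secondary 62H22, 62C20

## 1. Introduction

### 1.1. Background

An external intervention can change the variance of an outcome as well as its mean. For Gaussian linear structural equation models (linear SEMs), Kuroki and Miyakawa (2003) studied consistent estimation of the post-intervention variance through the back-door criterion, and Gische and Voelkle (2022) developed likelihood-based estimation. Tezuka and Kuroki (2023) removed the bias of the back-door estimator, and Kuroki and Tezuka (2024) treated the front-door criterion.

The estimator of Tezuka and Kuroki (2023) can be negative. They suggested truncating it at zero, observed that this reintroduces bias, and left better small-sample estimators and joint interventions as future work. This paper asks how small the bias of *any* nonnegative estimator can be.

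The closest earlier results concern variance components. LaMotte (1973) and Pukelsheim (1981) characterized the existence of nonnegative unbiased quadratic estimators, and Hartung (1981) minimized the bias within the nonnegative quadratic class. Jacob and Thiery (2015) proved impossibility results for distribution-free schemes that turn unbiased estimators into nonnegative ones. Our model is parametric, our target is strictly positive, and our estimators may have any form.

When the covariance matrix is unrestricted, the standard completeness argument (Lehmann and Casella, 1998), applied to the estimator of Tezuka and Kuroki (2023), already excludes a nonnegative estimator that is unbiased everywhere. We claim no novelty for that observation. It gives no bound on the bias, and it does not cover estimators that exploit missing edges of the graph. We treat every directed acyclic graph (DAG) and every set of treatments. To our knowledge, neither the graphical classification nor the thresholds below have appeared before.

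### 1.2. Motivating Example

Case 5 of the experiments of Tezuka and Kuroki (2023) uses the graph formed by $Z_2\to X\to Y$ and $Z_2\to Z_1\to Y$. The causal effect on the variance is $6.890$, and the correlation between $X$ and $Z_2$ is $0.99$. With ten observations and adjustment for $Z_2$, their unbiased estimator has first quartile $-1.117$. The consistent estimator is never negative, but its mean is $11.998$.

One might hope for a third estimator with neither defect. Theorem 1 shows that none exists. Theorems 2 and 3 show that, in this graph, the conflict is asymptotically negligible exactly as long as the variance inflation factor is at most $(1+o(1))n$. In the example, that factor is about $5n$.

## 2. Preliminaries

### 2.1. Graph Terminology

Let $G=(\boldsymbol V,\boldsymbol E)$ be a DAG with $p$ vertices, and let $\mathrm{pa}(v)$ be the set of parents of $v$. Fix a set $\boldsymbol X$ of treatments and an outcome $Y\notin\boldsymbol X$. A directed path is *free* if it contains no treatment. Let $\boldsymbol A$ be the set of vertices with a free path to $Y$, including $Y$ itself. Every parent of a vertex of $\boldsymbol A$ lies in $\boldsymbol A\cup\boldsymbol X$.

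**Definition 1 (confounding depth).** Write $u\Rightarrow v$ if there are both a free path from $u$ to $v$ and a directed path from $u$ to $v$ through a treatment. The *confounding depth* $h$ is the largest $k\ge0$ for which there is a chain
$$U_0\Rightarrow U_1\Rightarrow\cdots\Rightarrow U_k=Y. \qquad\square$$

For a single treatment $X$, acyclicity gives $h\le1$. In that case $h=1$ exactly when $X$ is an ancestor of $Y$ and some back-door path from $X$ to $Y$ has no collider.

The graph formed by $U_0\to X_1\to U_1\to X_2\to Y$ and $U_0\to U_1\to Y$ has $h=2$. This is the pattern known as treatment-confounder feedback (Hernán and Robins, 2020).

### 2.2. Linear Structural Equation Model

We identify vertices with random variables generated by
$$V_v=\alpha_{v0}+\alpha_v'V_{\mathrm{pa}(v)}+\epsilon_v,\qquad \epsilon_v\sim N(0,\omega_v)\ \text{independently}.\tag{1}$$
The parameter $\psi$ consists of the real intercepts, the real path coefficients and the positive error variances. Let $\Sigma$ be the covariance matrix of $\boldsymbol V$.

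The intervention $\mathrm{do}(\boldsymbol X=\boldsymbol x)$ replaces the equations of the treatments by constants (Pearl, 2009). Let $c_{vu}$ be the sum, over free paths from $u$ to $v$, of the products of the path coefficients, with $c_{uu}=1$ for $u\notin\boldsymbol X$. Put $c_u=(c_{vu})_{v\in\boldsymbol V}$. The post-intervention covariance matrix and the causal effect on the variance are
$$C=\sum_{u\notin\boldsymbol X}\omega_uc_uc_u',\qquad \theta=\mathrm{var}(Y\mid \mathrm{do}(\boldsymbol X=\boldsymbol x))=\sum_{u\in\boldsymbol A}\omega_uc_{Yu}^2.\tag{2}$$

**Definition 2 (collinearity index).** For $v\in\boldsymbol A$ and $P=\mathrm{pa}(v)$, let $\kappa_v=\mathrm{tr}(C_{PP}\Sigma_{PP}^{-1})$, with $\kappa_v=0$ if $P$ is empty. The *collinearity index* is $\kappa=\max_{v\in\boldsymbol A}\kappa_v$. □

Thus $\kappa_v$ is large when the intervention moves the parents of $v$ in a direction in which they vary little in the data. The same kind of trace governs prediction under covariate shift (e.g., Ge et al., 2024).

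An *estimator* is any measurable function of $n$ independent observations of $\boldsymbol V$. Randomized estimators are covered by taking conditional expectations. Define the minimax relative bias by
$$b_n(K)=\inf_{T\ge0}\ \sup_{\psi:\,\kappa\le K}\left|\frac{E_\psi(T)}{\theta(\psi)}-1\right|.\tag{3}$$
The estimator $T=0$ shows that $b_n(K)\le1$. Our lower bounds remain valid when some variables are unobserved, since this only shrinks the class of estimators.

### 2.3. Back-door Criterion

Let $\boldsymbol X=\{X\}$. A set $\boldsymbol Z$ of $q$ other variables satisfies the back-door criterion relative to $(X,Y)$ if it contains no descendant of $X$ and d-separates $X$ from $Y$ after the edges leaving $X$ are deleted (Pearl, 2009). The total effect $\tau_{yx}$ is then the coefficient of $X$ in the regression of $Y$ on $X$ and $\boldsymbol Z$.

We use the regression notation of Tezuka and Kuroki (2023). For example, $\sigma_{xx.z}$ is the residual variance of $X$ given $\boldsymbol Z$, and $s_{xx.z}$ is the corresponding residual sum of squares. Further, $\hat B_{yz.xz}$ is the least squares coefficient vector of $\boldsymbol Z$, while $\hat\sigma_{yy.xz}$ and $\hat\Sigma_{zz}$ are the usual unbiased estimators. Their unbiased estimator of $\theta$ can be written as
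$$\hat\sigma_{yy|x}=\hat\sigma_{yy.xz}(1-\hat a)+\hat B_{yz.xz}\hat\Sigma_{zz}\hat B_{yz.xz}',\qquad \hat a=\frac{q-1+s_{xx}/s_{xx.z}}{n-1}.\tag{4}$$
With $\beta=\sigma_{xy}/\sigma_{xx}$, their equation (26) gives
$$\theta=\sigma_{yy.x}+\sigma_{xx}(\tau_{yx}-\beta)^2\ \ge\ \sigma_{yy.x}\ \ge\ \sigma_{yy.xz}.\tag{5}$$

The variance inflation factor is $\mathrm{VIF}=\sigma_{xx}/\sigma_{xx.z}$. If $\mathrm{pa}(Y)=\{X\}\cup\boldsymbol Z$, then $\kappa_Y=q-1+\mathrm{VIF}$. For any back-door set $\boldsymbol Z$, let $b_n^{\boldsymbol Z}(K)$ denote (3) with the constraint $\kappa\le K$ replaced by $\mathrm{VIF}\le K$.

## 3. Results

We begin with exact unbiasedness.

**Theorem 1.** *Under the Gaussian linear SEM (1), the following hold.*

*(i) If $h=0$ and $n\ge|\boldsymbol X|+2$, then $\theta$ has a nonnegative unbiased estimator.*

*(ii) If $h\ge1$, then $b_n(\infty)=1$ for every $n$. Moreover, every nonnegative estimator $T$ satisfies $E_\psi(T)\ne\theta(\psi)$ for Lebesgue-almost every $\psi$.*

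Under confounding and unrestricted collinearity, no nonnegative estimator therefore has a smaller worst relative bias than the constant zero. Exact unbiasedness is impossible even on a small open set of well-conditioned parameter values.

To obtain upper bounds, we combine the correction in (4) with vertex-by-vertex least squares, which Nandy et al. (2017) and Guo and Perković (2022) used for total effects. Set the rows and columns of a matrix $\hat C$ that belong to treatments to zero, and visit $\boldsymbol A$ in a topological order of $G$.

At a vertex $v$, regress $V_v$ on an intercept and $P=\mathrm{pa}(v)$. Let $\hat\alpha_v$ be the slope vector, $\hat\omega_v$ the residual mean square, and $S_v$ the centered sum-of-squares matrix of $P$. For earlier vertices $u$, put
$$\hat a_v=\mathrm{tr}(\hat C_{PP}S_v^{-1}),\qquad \hat C_{vu}=\hat C_{uv}=\hat\alpha_v'\hat C_{Pu},\qquad \hat C_{vv}=\hat\alpha_v'\hat C_{PP}\hat\alpha_v+\hat\omega_v(1-\hat a_v)_+,\tag{6}$$
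where $t_+=\max\{0,t\}$. For $n\ge p+1$, this defines a positive semidefinite matrix, so $\hat\theta_+=\hat C_{YY}$ is nonnegative.

The following is our main result.

**Theorem 2.** *Under the Gaussian linear SEM (1), fix $G$, $\boldsymbol X$ and $Y$. Let $K_n\ge p$ and $K_n/n\to\lambda\in[0,\infty]$.*

*(i) If $h=1$, then $b_n(K_n)\to0$ for $\lambda\le1$, and $\liminf b_n(K_n)>0$ for $\lambda>1$.*

*(ii) If $h\ge2$, then $b_n(K_n)\to0$ for $\lambda=0$, and $\liminf b_n(K_n)>0$ for $\lambda>0$.*

*In both cases where the limit is zero, it is attained by $\hat\theta_+$, which does not depend on $K_n$.*

The critical value of $\kappa/n$ is thus $\infty$, $1$ or $0$, and it can be read from the graph.

The proof explains these values. One stage of confounding leads to the problem of estimating $1+\lambda\mu^2$ from $W\sim N(\mu,1)$. Its unbiased estimator $1+\lambda(W^2-1)$ is nonnegative exactly when $\lambda\le1$. With two stages, the constant $\lambda$ is multiplied by an unbounded estimate from the first stage, and no positive $\lambda$ is small enough.

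For a single treatment, this normal problem gives the exact limit. Let $\phi$ be the standard normal density. For a nonnegative measure $\nu$, write $(\nu*\phi)(\mu)=\int\phi(\mu-w)\,\nu(dw)$, and define
$$b^*(\lambda)=\inf_{\nu\ge0}\ \sup_{\mu\in\mathbb R}\left|\frac{(\nu*\phi)(\mu)}{1+\lambda\mu^2}-1\right|.\tag{7}$$

**Theorem 3.** *Under the Gaussian linear SEM (1), suppose that $\boldsymbol X=\{X\}$, that $h=1$, and that $\boldsymbol Z$ satisfies the back-door criterion relative to $(X,Y)$. If $G$ is fixed and $K_n/n\to\lambda\in(0,\infty)$, then*
$$b_n^{\boldsymbol Z}(K_n)\to b^*(\lambda).\tag{8}$$
*The limit is zero if and only if $\lambda\le1$, in which case it is attained by $\max\{0,\hat\sigma_{yy|x}\}$. As $\lambda\to\infty$,*
$$1-b^*(\lambda)\sim\frac{4\log\lambda}{c_0\lambda},\qquad c_0=\max_{t\ge0}\frac{t^2}{\cosh t}\approx1.06.\tag{9}$$

The limit depends on neither the graph nor the back-door set. In particular, the truncation suggested by Tezuka and Kuroki (2023) is uniformly asymptotically unbiased for every $\lambda$ for which any nonnegative estimator is.

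The lower bounds rely on the sample size being fixed. Fix an initial size $n\ge p+1$ and modify (6) as follows. At $v$, keep the entries of $\hat C$ already computed and use the first $N_v$ observations, where $N_v$ is the least sample size, not below $n$, for which $\hat a_v\le1$.

**Theorem 4.** *Under the Gaussian linear SEM (1), for every $h$, the total sample size $N=\max_{v\in\boldsymbol A}N_v$ is an almost surely finite stopping time. The resulting $\hat C_{YY}$ is nonnegative and exactly unbiased for $\theta$. In addition, $E(N)\le n+2p\kappa+d_p$, where $d_p$ depends only on $p$.*

The proofs are given in the Appendix.

## 4. Numerical Illustration

We use published simulation results and run no new ones. In the example of Section 1.2, the VIF is $1/(1-0.99^4)\approx25.4$ for $\{Z_1\}$ and $1/(1-0.99^2)\approx50.3$ for $\{Z_2\}$.

**Table 1.** Minimum of 50,000 values of (4), from Table 4, Case 5, of Tezuka and Kuroki (2023).

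| $n$ | VIF$/n$ for $Z_1$ | Minimum | VIF$/n$ for $Z_2$ | Minimum |
|---|---|---|---|---|
| 10 | 2.54 | −41.487 | 5.03 | −217.754 |
| 25 | 1.02 | −1.922 | 2.01 | −7.491 |
| 50 | 0.51 | 0.162 | 1.01 | −1.882 |
| 100 | 0.25 | 1.473 | 0.50 | 0.203 |

Negative values occur exactly in the cells with VIF$/n>1$. The threshold is asymptotic, however, and their other cases show negative values at $n=10$ with a small VIF.

Inequality (16) below gives $b^*(5)>0.06$, $b^*(10)>0.17$ and $b^*(50)>0.47$. For example, if the VIF may reach $10n$ and $n$ is large, every nonnegative estimator has a relative bias above 17% at some parameter value.

## 5. Conclusion

In Gaussian linear SEMs with a fixed sample size, negative estimates are an unavoidable cost of unbiasedness whenever there is confounding. For a fixed graph, the bias of a nonnegative estimator can be made uniformly negligible up to $\kappa=(1+o(1))n$ at depth one, but only for $\kappa=o(n)$ under treatment-confounder feedback. Sequential sampling removes the conflict.

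For $h\ge2$ and $\lambda>0$, we have shown that the minimax bias stays away from zero but have not evaluated it. It may be very small when $\lambda$ is small. Graphs that grow with $n$ and non-Gaussian errors are not covered.

## Appendix: Proofs of Theorems 1–4

### Step 1: A submodel for the lower bounds

Let $k\in\{1,2\}$ with $k\le h$, and take a chain $U_0\Rightarrow\cdots\Rightarrow U_k=Y$. For each $j$, choose a free path $\mathcal P_j$ from $U_{j-1}$ to $U_j$, and a second directed path between them through a treatment.

On the second path, let $F_j$ be the last vertex of $\mathcal P_j$ before that treatment, and let $M_j$ be the first vertex of $\mathcal P_j$ after it. Call the segment between them $\mathcal R_j$, and let $X_j$ be its first treatment. By acyclicity, $F_j$ precedes $M_j$ on $\mathcal P_j$.

The interior vertices of $\mathcal R_j$ avoid $\mathcal P_j$. They are proper descendants of $U_{j-1}$ and proper ancestors of $U_j$. Hence they avoid the whole concatenated path $\mathcal P=\mathcal P_1\cdots\mathcal P_k$, as well as the other segment.

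Put $M_0=U_0$. Let $D_j$ be the predecessor of $M_j$ on $\mathcal R_j$ minus the predecessor of $M_j$ on $\mathcal P$. For small $\delta>0$ and $\gamma\in\mathbb R^k$, choose the parameters as follows.

- The equation of $M_j$ is $M_j=\gamma_jD_j+\epsilon_{M_j}$ for $1\le j\le k$.
- The other edges of $\mathcal P$ and of the $\mathcal R_j$ have coefficient one. All remaining coefficients and all intercepts are zero.
- The error variance is $1$ at $M_0,\dots,M_k$, is $\delta^2$ at $X_1,\dots,X_k$, and is $\delta^4$ elsewhere. We call errors of the last kind *small*.

Without intervention, $F_j$ cancels from $D_j$. For every $\gamma$,
$$D_j=\epsilon_{X_j}+(\text{a signed sum of at most }p\text{ distinct small errors}).\tag{10}$$

Under the intervention, the predecessor of $M_j$ on $\mathcal R_j$ is a constant plus small errors. The predecessor of $M_j$ on $\mathcal P$ and the predecessor of $X_j$ on $\mathcal R_j$ both equal $M_{j-1}$ plus small errors. Also, $Y$ equals $M_k$ plus small errors.

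Put $\theta_0=1$ and $\theta_j=1+\gamma_j^2\theta_{j-1}$, and write $\mathrm{var}_{\rm do}$ for post-intervention variance. Uniformly in $\gamma$,
$$\mathrm{var}_{\rm do}(M_j)=\theta_j(1+O(\delta^4)),\qquad\theta=\theta_k(1+O(\delta^4)).\tag{11}$$

Every vector $c$ satisfies $c_P'\Sigma_{PP}^{-1}c_P\le c'\Sigma^{-1}c$. Therefore
$$\kappa\le\mathrm{tr}(C\Sigma^{-1})=\sum_v\frac{\mathrm{var}_{\rm do}(V_v-\alpha_v'V_{\mathrm{pa}(v)})}{\omega_v}.$$
A vertex outside $\boldsymbol X$ contributes one, and a treatment other than the $X_j$ contributes at most $p$. Thus
$$\kappa\le p^2+(1+O(\delta^4))\,\delta^{-2}(\theta_0+\cdots+\theta_{k-1}).\tag{12}$$

For a single treatment, $\epsilon_X$ is independent of the nondescendants of $X$. Every back-door set then has $\sigma_{xx.z}\ge\delta^2$, so
$$\mathrm{VIF}\le(1+O(\delta^2))\,\delta^{-2}.\tag{13}$$

### Step 2: Proof of Theorem 1

#### Step 2-1: Depth zero

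Let $\boldsymbol X_0$ consist of the treatments with a child in $\boldsymbol A$. Repeated substitution in (1) writes $Y$ as an affine function of $\boldsymbol X_0$ plus $\sum_{u\in\boldsymbol A}c_{Yu}\epsilon_u$.

If some $u\in\boldsymbol A$ were an ancestor of a member of $\boldsymbol X_0$, we would have $u\Rightarrow Y$. So for $h=0$ the sum is independent of $\boldsymbol X_0$. By (2), the residual mean square of $Y$ on $\boldsymbol X_0$ is unbiased for $\theta$.

#### Step 2-2: The worst relative bias

Let $h\ge1$ and use Step 1 with $k=1$. Let $\psi_1$ have $\gamma_1=1/\delta$. Let $\psi_0$ have $\gamma_1=0$, with all error variances multiplied by nine.

Transform an observation into the vector $z$ of standardized residuals of the submodel with $\gamma_1=0$. Under $\psi_0$, we have $z\sim N(0,9I)$. Under $\psi_1$, we have $z=(I+J)z_0$, where $z_0$ is standard normal and $J$ has zero diagonal and one nonzero row. By (10), that row has norm at most two for small $\delta$.

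Hence $\det(I+J)=1$ and $\|I+J\|\le3$, so the likelihood ratio of one observation is at most $3^p$. Every $T\ge0$ therefore satisfies
$$E_{\psi_1}(T)\le3^{np}E_{\psi_0}(T).$$
If $T$ had worst relative bias $b<1$, this would give $(1-b)\theta(\psi_1)\le2\cdot3^{np}\theta(\psi_0)$. But as $\delta\to0$, (11) gives $\theta(\psi_1)\to\infty$ and $\theta(\psi_0)\to9$. Thus $b_n(\infty)=1$.

#### Step 2-3: Bias almost everywhere

We use the analyticity and uniqueness of Laplace transforms (Widder, 1941). Suppose that $T\ge0$ is unbiased on a set of positive measure. Let $\psi^{(s)}$ be obtained from $\psi$ by dividing all error variances by $s$. By Fubini's theorem, there is a $\psi$ such that $T$ is unbiased at $\psi^{(s)}$ for all $s$ in a set $\mathcal S$ of positive measure.

The density of the sample $d\in\mathbb R^{np}$ under $\psi^{(s)}$ is a constant times $s^{np/2}e^{-sH(d)}$, where $H$ is a nonnegative quadratic polynomial. Hence
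$$E_{\psi^{(s)}}(T)=s^{np/2}\int_0^\infty e^{-sy}\,\pi(dy)$$
for a nonnegative measure $\pi$. Since $\theta(\psi^{(s)})=\theta(\psi)/s$, the integral equals $\theta(\psi)s^{-np/2-1}$ on $\mathcal S$.

Choose $s_0\in\mathcal S$ such that $\mathcal S\cap(s_0,\infty)$ has positive measure. The integral is analytic on $(s_0,\infty)$, so the equality holds on that half-line. By uniqueness, $\pi(dy)$ is a multiple of $y^{np/2}dy$. The integral is therefore finite for every $s>0$.

It follows that $T(d)e^{-\varepsilon\|d\|^2}$ is Lebesgue integrable for every $\varepsilon>0$. The expectation of $T$ is then finite and real analytic on the whole parameter space, which is connected. It agrees with the polynomial $\theta$ on a set of positive measure, and hence everywhere. This contradicts Step 2-2. □

### Step 3: The lower bounds in Theorem 2

We pass to a normal limit experiment in the manner of Le Cam (see van der Vaart, 1998). Convergence of the experiments is not enough here, because an estimator could obtain its expectation from huge values on rare events. We exclude this by perturbing the error variances.

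Let $\lambda>0$ and consider two settings:

- $k=1$, $\ 0<\ell<\lambda$, $\ \mathcal M=\mathbb R$, $\ f(\mu)=1+\ell\mu^2$;
- $k=2$, $\ 0<\ell<\min\{1,\lambda/3\}$, $\ \mathcal M=(-1,1)^2$, $\ f(\mu)=1+\ell\mu_2^2(1+\ell\mu_1^2)$.

In this step, $\phi$ is the standard normal density on $\mathbb R^k$.

**Lemma 1.** *In either setting, let $k\le h$ and $b=\liminf b_n(K_n)$. There is a nonnegative measure $\nu$ on $\mathbb R^k$ with $|(\nu*\phi)/f-1|\le b$ on $\mathcal M$. Under the assumptions of Theorem 3, the same holds for $k=1$ and $b=\liminf b_n^{\boldsymbol Z}(K_n)$.*

*Proof.* Along a subsequence, choose $T_n\ge0$ whose worst relative bias tends to $b$. Use Step 1 with $\delta^2=1/(\ell n)$ and $\gamma=\sqrt\ell\,\mu$, and write $P_\mu$ and $E_\mu$ for the law and expectation.

Fix $\mu\in\mathcal M$. By (11), $\theta\to f(\mu)$. By (12) or (13), the constrained quantity divided by $n$ has upper limit less than $\lambda$. Thus this parameter value is eventually in the class. Indexing observations by $i$, we have
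$$\frac{dP_\mu}{dP_0}=\exp\Big(\mu'W-\frac12\sum_j\mu_j^2I_j\Big),\qquad W_j=\sqrt\ell\sum_iD_{ji}M_{ji},\qquad I_j=\ell\sum_iD_{ji}^2.$$

Now divide one error variance $\omega_v$ by $1\pm n^{-1/2}$. This changes $C$ and $\Sigma$ by factors $1+O(n^{-1/2})$ in the positive semidefinite order. Both perturbed values thus eventually lie in the class, and the expectations of $T_n$ at them are bounded.

Put $\chi_v=\sum_i\epsilon_{vi}^2/(n\omega_v)$. For $n\ge4$, the likelihood ratios of the perturbed values relative to $P_\mu$ are
$$(1\pm n^{-1/2})^{n/2}e^{\mp\sqrt n\,\chi_v/2}\ \ge\ e^{-1/2}\,e^{\mp\sqrt n(\chi_v-1)/2}.$$
Because $T_n\ge0$, adding the two expectations gives
$$E_\mu\big(T_n\,e^{\sqrt n|\chi_v-1|/2}\big)=O(1).$$
Consequently, the event $\{\max_v|\chi_v-1|>n^{-1/4}\}$ contributes $o(1)$ to $E_\mu(T_n)$.

Outside that event, (10) gives $|I_j^{1/2}-\chi_{X_j}^{1/2}|\le\sqrt2\,p\delta$. Hence the event $\mathcal H_n=\{\max_j|I_j-1|\le2n^{-1/4}\}$, which does not depend on $\mu$, satisfies $E_\mu(T_n1_{\mathcal H_n^c})\to0$.

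Define nonnegative measures by $\pi_n(B)=E_0(T_n1_{\mathcal H_n}1_{\{W\in B\}})$. For every $\mu\in\mathcal M$,
$$\int e^{\mu'w}\,\pi_n(dw)=E_\mu\big(T_n1_{\mathcal H_n}e^{\sum_j\mu_j^2I_j/2}\big)=e^{\|\mu\|^2/2}E_\mu(T_n)+o(1).$$
These transforms are eventually bounded at each point of the open set $\mathcal M$, which contains zero. So a subsequence of $\pi_n$ converges weakly to a finite measure $\pi$. The bound at $(1+\varepsilon)\mu$ gives uniform integrability at $\mu$, so the transforms also converge. The measure $\nu(dw)=\pi(dw)/\phi(w)$ has the required property. □

Suppose that $b=0$. Then $\nu*\phi=f$ near zero. Let $\tilde f$ be obtained from $f$ by replacing each $\mu_j^2$ with $w_j^2-1$, so that $\tilde f*\phi=f$. The finite signed measures $\phi(w)\nu(dw)$ and $\phi(w)\tilde f(w)dw$ have the same Laplace transform near zero, and are therefore equal. This forces $\tilde f\ge0$.

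If $h\ge1$ and $\lambda>1$, take $k=1$ and $\ell>1$. Then $\tilde f(0)=1-\ell<0$.

If $h\ge2$ and $\lambda>0$, take $k=2$. Then
$$\tilde f(w_1,0)=1-\ell\{1+\ell(w_1^2-1)\}<0$$
for large $w_1$. In both cases we conclude that $b>0$.

### Step 4: The upper bounds in Theorem 2

It suffices to consider an arbitrary sequence of parameter values in the classes. We write $o_*(1)$ for a sequence of random variables whose absolute moments of every fixed positive order tend to zero. By Hölder's inequality, this property is preserved under multiplication by sequences whose moments are eventually bounded. Both $\chi^2_m/m$ and its reciprocal are $1+o_*(1)$ as $m\to\infty$.

#### Step 4-1: The expectation of $\hat C$

Let $\mathcal F_v$ be generated by all observations on the vertices preceding $v$. Given $\mathcal F_v$, we have $\hat\alpha_v\sim N(\alpha_v,\omega_vS_v^{-1})$, and $\hat\omega_v$ has mean $\omega_v$. Hence
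$$E(\hat C_{vu}\mid\mathcal F_v)=\alpha_v'\hat C_{Pu},\qquad E(\hat C_{vv}\mid\mathcal F_v)=\alpha_v'\hat C_{PP}\alpha_v+\omega_v\max\{1,\hat a_v\}.$$

Put $\rho_v=E\max\{1,\hat a_v\}$. Taking expectations gives the recursion satisfied by $C$, with $\omega_v$ replaced by $\rho_v\omega_v$. If all $\rho_v$ are finite, integrability follows by induction, because $\hat C$ is positive semidefinite. Thus, on $\boldsymbol A\cup\boldsymbol X$,
$$E(\hat C)=\sum_{u\in\boldsymbol A}\rho_u\omega_uc_uc_u',\qquad\text{and so}\qquad1\le\frac{E(\hat\theta_+)}{\theta}\le\max_{u\in\boldsymbol A}\rho_u.\tag{14}$$

#### Step 4-2: The role of the depth

For $u,v\in\boldsymbol A$ and $P=\mathrm{pa}(v)$, put $\kappa_{uv}=\omega_uc_{Pu}'\Sigma_{PP}^{-1}c_{Pu}$. Then $\kappa_v=\sum_u\kappa_{uv}$, and only vertices $u$ preceding $v$ contribute.

We claim that $\kappa_{uv}\le1$ unless $u\Rightarrow v$. If there is no free path of positive length from $u$ to $v$, then $c_{Pu}=0$. If every directed path from $u$ to $v$ is free, then $c_{Pu}$ is also the coefficient of $\epsilon_u$ in $V_P$ without intervention. In that case $\Sigma_{PP}\succeq\omega_uc_{Pu}c_{Pu}'$, which proves the claim.

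Now let $h=1$ and $u\Rightarrow v$. Appending a free path from $v$ to $Y$ shows that $u\Rightarrow Y$. Hence no $w$ satisfies $w\Rightarrow u$, and the claim gives $\kappa_u\le p$. For $h=1$ we therefore always have $\kappa_{uv}\kappa_u\le pK_n$.

For any $h$ we have $\kappa_{uv}\kappa_u\le K_n^2$. So, if $h=1$ and $\lambda\le1$, or if $\lambda=0$, then
$$\kappa_{uv}\kappa_u/n^2\to0\qquad(u,v\in\boldsymbol A).\tag{15}$$

#### Step 4-3: The size of $\hat a_v$

We show by induction in the topological order that
$$\hat a_v^{1/2}\le(\kappa_v/n)^{1/2}+o_*(1).$$
This is trivial if $v$ has no parents.

Let $e_u$ be the unit row vector indexed by $u\in\boldsymbol A$. By (6), $\hat C=\hat L\hat L'$, where the treatment rows of $\hat L$ vanish and
$$\hat L_u=\hat\alpha_u'\hat L_{\mathrm{pa}(u)}+\{\hat\omega_u(1-\hat a_u)_+\}^{1/2}e_u.$$
Define $\xi_u$ by $\hat L_u=\alpha_u'\hat L_{\mathrm{pa}(u)}+\omega_u^{1/2}\xi_u$. Solving this recursion gives $\hat L_P=\sum_u\omega_u^{1/2}c_{Pu}\xi_u$.

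Write $\hat\alpha_u-\alpha_u=\omega_u^{1/2}S_u^{-1/2}z_u$, where $z_u$ is standard normal. Since $|1-(1-a)_+^{1/2}|\le a^{1/2}$ for $a\ge0$,
$$\|\xi_u-e_u\|\le\hat a_u^{1/2}(1+\|z_u\|)+\big|(\hat\omega_u/\omega_u)^{1/2}-1\big|.$$
For $u$ preceding $v$, the induction hypothesis bounds the right side by $(\kappa_u/n)^{1/2}(1+\|z_u\|)+o_*(1)$.

Put $Q_v=\mathrm{tr}(\hat C_{PP}\Sigma_{PP}^{-1})$, the squared Frobenius norm of $\Sigma_{PP}^{-1/2}\hat L_P$. The triangle inequality, (15) and the boundedness of $\kappa/n$ give
$$(Q_v/n)^{1/2}\le(\kappa_v/n)^{1/2}+\sum_u(\kappa_{uv}/n)^{1/2}\|\xi_u-e_u\|=(\kappa_v/n)^{1/2}+o_*(1).$$

Finally, $\hat a_v\le\Lambda_vQ_v/n$, where $\Lambda_v$ is the largest eigenvalue of $n\Sigma_{PP}^{1/2}S_v^{-1}\Sigma_{PP}^{1/2}$. The law of this matrix does not depend on $\psi$. The matrix tends to the identity in probability, and its diagonal entries are distributed as $n/\chi^2_{n-|P|}$. Hence $\Lambda_v=1+o_*(1)$, which completes the induction.

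Since $\lambda\le1$, we obtain $\rho_v\to1$ for all $v$. With (14) and Step 3, this proves Theorem 2. □

### Step 5: Proof of Theorem 3

Put $f_\lambda(\mu)=1+\lambda\mu^2$. Let $R^*(\lambda)$ be the infimum of all $R$ for which some $g=\nu*\phi$ with $\nu\ge0$ satisfies $f_\lambda\le g\le Rf_\lambda$. Rescaling $\nu$ shows that
$$b^*=\frac{R^*-1}{R^*+1}.$$
The density $1+\lambda(w^2-1)$ gives $R^*=1$ for $\lambda\le1$. The density $\lambda w^2$ gives $R^*\le\lambda$ for $\lambda>1$.

#### Step 5-1: The lower bound in (8)

Lemma 1 gives $\liminf b_n^{\boldsymbol Z}(K_n)\ge b^*(\ell)$ for every $\ell<\lambda$. Since $f_\ell\le f_\lambda\le(\lambda/\ell)f_\ell$, we have $R^*(\lambda)\le(\lambda/\ell)R^*(\ell)$. Letting $\ell\uparrow\lambda$ proves the lower bound.

#### Step 5-2: The upper bound in (8)

Fix $\varepsilon\in(0,1)$ and $b\in(b^*(\lambda),1)$. Choose $\nu\ge0$ with $|(\nu*\phi)/f_\lambda-1|\le b$.

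Use the first $\lfloor\sqrt n\rfloor$ observations to compute the usual estimators $\tilde\sigma_{xx}$, $\tilde\sigma_{yy.x}$, $\tilde\sigma_{yy.xz}$ and $\tilde\beta$. The three variance ratios and their reciprocals are $1+o_*(1)$, and $(\sigma_{xx}/\sigma_{yy.x})^{1/2}(\tilde\beta-\beta)=o_*(1)$. By (5),
$$\tilde\theta:=\tilde\sigma_{yy.x}+\tilde\sigma_{xx}(\tau_{yx}-\tilde\beta)^2=\theta\,(1+o_*(1)).$$

Compute $\hat\tau_{yx}$ and $s_{xx.z}$ from the remaining observations, and put
$$W=\Big(\frac{\tilde\sigma_{xx}}{\lambda\tilde\sigma_{yy.x}}\Big)^{1/2}(\hat\tau_{yx}-\tilde\beta),\qquad \hat\eta=\frac{\tilde\sigma_{xx}\,\tilde\sigma_{yy.xz}}{\lambda\,\tilde\sigma_{yy.x}\,s_{xx.z}}.$$
Let $\mathcal G$ be generated by the first subsample and by all observations of $(X,\boldsymbol Z)$. Given $\mathcal G$, the statistic $W$ is normal with variance $\eta=\hat\eta\,\sigma_{yy.xz}/\tilde\sigma_{yy.xz}$. Its mean $\tilde\mu$ satisfies $\tilde\sigma_{yy.x}f_\lambda(\tilde\mu)=\tilde\theta$. From $\mathrm{VIF}\le K_n$ and (5), we have $\eta\le1+o_*(1)$ and $\hat\eta-\eta=o_*(1)$.

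Let $\phi_t$ be the centered normal density with variance $t$, and define the nonnegative estimator
$$T=\tilde\sigma_{yy.x}\,\big(\nu*\phi_{(1-\hat\eta)_++\varepsilon}\big)(W).$$
Then $E(T\mid\mathcal G)=\tilde\sigma_{yy.x}(\nu*\phi_\zeta)(\tilde\mu)$, where
$$\zeta=\eta+(1-\hat\eta)_++\varepsilon=1+\varepsilon+o_*(1).$$

If $\zeta\ge1$, then $\nu*\phi_\zeta=(\nu*\phi)*\phi_{\zeta-1}$. So $E(T\mid\mathcal G)$ lies between $1-b$ and $1+b$ times $\tilde\theta+\lambda(\zeta-1)\tilde\sigma_{yy.x}$.

If $\zeta<1$, then $\phi_\zeta\le\varepsilon^{-1/2}\phi$, so $0\le E(T\mid\mathcal G)\le2\varepsilon^{-1/2}\tilde\theta$. The probability of this case tends to zero. Hence
$$\limsup|E(T)/\theta-1|\le b+2\lambda\varepsilon.$$
Letting $\varepsilon\downarrow0$ and $b\downarrow b^*(\lambda)$ proves (8). Together with Step 3, this also gives $b^*(\lambda)>0$ for $\lambda>1$.

#### Step 5-3: Truncation at zero

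The negative part of (4) is at most $\hat\sigma_{yy.xz}(\hat a-1)_+$. Conditioning on the observations of $(X,\boldsymbol Z)$ and using (5), we obtain
$$0\le\frac{E\max\{0,\hat\sigma_{yy|x}\}}{\theta}-1\le E(\hat a-1)_+.$$
Since $\hat a=\mathrm{VIF}/n+o_*(1)$, the right side tends to zero when $\lambda\le1$.

#### Step 5-4: Lower bounds on $R^*$

Let $f_\lambda\le g=\nu*\phi\le Rf_\lambda$ with $\lambda\ge1$. Averaging $\nu$ with its reflection, we may assume that it is symmetric. Then
$$\bar g(\mu):=e^{\mu^2/2}g(\mu)=\int\cosh(\mu w)\,\phi(w)\,\nu(dw).$$
The Cauchy–Schwarz inequality gives $2\bar g(\mu)^2\le\bar g(0)\{\bar g(0)+\bar g(2\mu)\}$. Taking $\mu^2=1/2$ yields the bound used in Section 4:
$$R^*(\lambda)^2\ge\frac{2\sqrt e\,(1+\lambda/2)^2}{1+e(1+2\lambda)}.\tag{16}$$

For large $\lambda$, fix $\varepsilon\in(0,1)$ and put $r^2=2(1+\varepsilon)\log\lambda$. For every integer $j$,
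$$\nu([j,j+1])\le g(j)/\phi(1)\le R\lambda(1+j^2)/\phi(1).$$
For $|\mu|\le1$, the set $\{|w|>r\}$ thus contributes at most $R\lambda e^{-r^2/2+O(r)}=o(R)$ to $g(\mu)$. Its complement contributes at most $g(0)\cosh(r\mu)\le R\cosh(r\mu)$.

Taking $\mu=t/r$ for fixed $t$ gives $\lambda t^2/r^2\le R(\cosh t+o(1))$. Choosing the best $t$ and letting $\varepsilon\downarrow0$, we obtain
$$R^*(\lambda)\ge(c_0-o(1))\frac{\lambda}{2\log\lambda}.$$

#### Step 5-5: A matching construction

Now put $r^2=2(1-\varepsilon)\log\lambda$ and $a=(1+\varepsilon)c_0\lambda/r^2$. Let $\nu$ have atoms of mass $a/(2\phi(r))$ at $\pm r$, and density $3\lambda w^2$ on $\{|w|>r\}$. Then $\nu*\phi=g_1+g_2$, where
$$g_1(\mu)=ae^{-\mu^2/2}\cosh(r\mu)$$
and $g_2$ comes from the density. For large $\lambda$, we have $g_1+g_2\ge f_\lambda$, as follows.

- If $|\mu|\le r^{-1/2}$, then $g_1\ge(1+\varepsilon/2)c_0\lambda r^{-2}\cosh(r\mu)\ge\lambda\mu^2+1$.
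- If $r^{-1/2}\le|\mu|\le r$, then $g_1\ge(a/2)e^{r|\mu|/2}\ge2\lambda\mu^2\ge f_\lambda$, because $r|\mu|\ge\sqrt r\to\infty$.
- If $|\mu|\ge r$, then $g_2\ge3\lambda\mu^2/2\ge f_\lambda$.

In the other direction, $g_1\le a\cosh(1/r)$ for $|\mu|\le r^{-2}$. Elsewhere, $g_1\le ae^{r^2/2}=a\lambda^{1-\varepsilon}\le af_\lambda$. Also, $g_2\le\lambda e^{-r^2/2+O(r)}=o(a)$ for $|\mu|\le1$, and elsewhere $g_2\le3\lambda(1+\mu^2)\le6f_\lambda$.

Thus $R^*(\lambda)\le(1+o(1))a$. Letting $\varepsilon\downarrow0$ gives $R^*(\lambda)\sim c_0\lambda/(2\log\lambda)$. Since $1-b^*=2/(R^*+1)$, (9) follows. □

### Step 6: Proof of Theorem 4

As in the two-stage procedure of Stein (1945), the sample size is chosen from information independent of the errors being averaged.

Let $\mathcal F_v$ now be generated by the infinite sequences of observations on the vertices preceding $v$. Let $S_v(m)$ be computed from the first $m$ observations. Since $S_v(m)^{-1}\to0$ almost surely, each $N_v$ is finite by induction. The first $m$ observations determine whether the whole recursion finishes within them, so $N$ is a stopping time.

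Both $N_v$ and the earlier entries of $\hat C$ are $\mathcal F_v$-measurable, while the errors at $v$ are independent of $\mathcal F_v$. Step 4-1 therefore applies. Now $\hat a_v\le1$, so every $\rho_v$ equals one, and (14) gives $E(\hat C)=C$ on $\boldsymbol A\cup\boldsymbol X$. In particular, $\hat C_{YY}\ge0$ is unbiased for $\theta$, and $E(Q_v)=\kappa_v$.

If $v$ has no parents, then $N_v=n$. Otherwise, let $\Gamma_v$ be the last $m$ for which the least eigenvalue of $\Sigma_{PP}^{-1/2}S_v(m)\Sigma_{PP}^{-1/2}$ is below $m/2$. The probability of this event decreases exponentially in $m$, by the Chernoff bound for the entries of a standard Wishart matrix. So $E(\Gamma_v)$ is finite and depends only on $|P|$.

The stopping condition holds as soon as $m\ge n$, $m>\Gamma_v$ and $m\ge2Q_v$. Summing over the vertices of $\boldsymbol A$ that have parents,
$$N\le n+\sum_v(\Gamma_v+2Q_v+1).$$
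Taking expectations completes the proof. □
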